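\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Difference-in-Differences with a Misclassified Treatment: How Much Is One Exclusion Restriction Worth?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how accurately the average treatment effect on the treated (ATT) can be estimated in the two-period panel difference-in-differences model of Negi and Negi (2022). In that model the errors are jointly normal, misclassification is one-sided and endogenous, and one excluded variable shifts its probability. With bounded covariates, the answer depends on the number $K$ of values that this variable takes. For $K=1,2,3$, worst-case error is at least of order $N^{-1/8}$, $N^{-1/6}$ and $N^{-1/4}$ in every neighborhood of certain explicit parameter values, at which the covariates are irrelevant and the effect is zero. For $K\ge4$, a minimum distance estimator attains $N^{-1/2}$ uniformly on every compact parameter set. If the covariates are not concentrated on two hyperplanes, it also attains the three slower rates on compact sets: always for $K=3$, locally in the probit parameters for $K=2$, and when the treatment propensity stays on one side of one half for $K=1$. With $K\le2$ and a dummy covariate, the ATT can fail to be identified.
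\end{abstract}

\section{Introduction}

A binary treatment that is recorded with error biases the usual estimators of its effect (Aigner, 1973; Lewbel, 2007). A common form of this error is one-sided: some treated units are recorded as untreated, and whether this happens may depend on their outcomes. Negi and Negi (2022), NN hereafter, study this problem in difference-in-differences (DID) designs. They model the recorded treatment with the partial observability probit of Poirier (1980) and propose a root-$N$ two-step estimator of the ATT. The main attraction of their approach is that it needs only one exclusion restriction, a variable that affects misclassification and nothing else.

In this paper, we ask how much that restriction can deliver. The result of NN is pointwise, and its second step relies on a nonlinear effect of the covariates on the probability of treatment. When the covariates do not predict treatment, as in the textbook DID design, the second-step regressors are collinear. One might hope that a better estimator would be root-$N$ consistent uniformly. We show that this is possible on every compact parameter set if and only if the excluded variable takes at least four values. With fewer values, the best rate falls as follows.

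\begin{center}
\begin{tabular}{ccl}
\toprule
Values $K$ & Lower bound & Compact sets on which it is attained\\
\midrule
$\ge4$ & $N^{-1/2}$ & all\\
$3$ & $N^{-1/4}$ & all\\
$2$ & $N^{-1/6}$ & probit parameters near a regular value\\
$1$ & $N^{-1/8}$ & treatment propensity on one side of $1/2$\\
\bottomrule
\end{tabular}
\end{center}

Here $K=1$ means that there is no excluded variable. Each lower bound applies to parameter sets that contain a neighborhood of a point described in Theorem \ref{thm:lower}. Covariates are bounded throughout. For $K\le3$ the upper bounds also require that they are not concentrated on two hyperplanes.

The paper makes three contributions. The first is the set of lower bounds. They hold within the fully parametric model of NN, with strict overlap and, for $K\ge2$, with an excluded variable of fixed strength. In our binary example, that variable raises the share of treated units who are correctly recorded from 16\% to 84\%, and no estimator improves on $N^{-1/6}$. The second contribution is a single estimator that matches all four bounds under the conditions above. The third is an example with a binary excluded variable and a dummy covariate in which the ATT is not identified, so that the condition on the covariates cannot simply be dropped when $K\le2$.

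Section 2 discusses earlier work and Section 3 sets out the model. Section 4 gives the lower bounds and the failure of identification. Section 5 presents the estimator, and Section 6 concludes. All proofs are in the Appendix.

\section{Related Literature}

Mahajan (2006) and Lewbel (2007) identify the effect of a misclassified binary regressor using instrument-like variables. Nguimkeu, Denteh and Tchernis (2019) allow endogenous one-sided misreporting through a partial observability probit, and NN carry this approach to DID. Denteh and K\'edagni (2022) avoid parametric assumptions and bound the ATT. For the probit itself, Poirier (1980) discusses local identification and Meng and Schmidt (1985) measure the efficiency lost to partial observability. To our knowledge, minimax rates have not been derived for these models.

Slow rates are well understood in finite mixtures (Chen, 1995; Heinrich and Kahn, 2018), and Feller et al.\ (2016) show their relevance for principal stratification. Wu and Yang (2020) prove that $N^{-1/8}$ is the minimax rate for the mixing distribution of two normal components with a common unknown variance. This is the problem that remains if the recorded treatment is discarded. Our lower bounds do not follow from theirs, because the recorded treatment labels a fixed fraction of one component. We borrow their Hermite expansion bound for converting matched moments into statistical distance.

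Singular information in Gaussian selection models is studied by Lee and Chesher (1986) and Rotnitzky et al.\ (2000). The closest minimax result is that of Song (2026), who obtains the rate $N^{-1/3}$ for outcome slopes in the Gaussian sample selection model, also by inverting conditional cumulants. That model has one selection equation and an observed selection indicator. Ours has two equations, and only the product of their indicators is observed.

Three further tools come from elsewhere. Our coordinates for the probit adapt the centered parametrization of Azzalini (1985). We count zeros using the variation-diminishing property of the normal kernel (Karlin, 1968). The estimator follows the minimum distance idea of Yatracos (1985).

\section{DID, Misclassification, and the Excluded Variable}

Let $Y$ be the change in the outcome between the two periods, $D^*$ the true treatment and $D$ the recorded treatment. Let $R=(1,X)$ collect the covariates, and let $Z$ be the scalar excluded variable. There may be no covariates, in which case $R=1$. The first assumption is the panel model of NN.

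\begin{assumption}[\textbf{Model}]\label{as:model}
The observations $(Y_i,D_i,X_i,Z_i)$, $i\le N$, are i.i.d., with
\begin{gather*}
Y=R\delta+D^*R\theta+\xi,\qquad D=D^*S,\\
D^*=\one\{R\gamma+U\ge0\},\qquad S=\one\{R\alpha+\beta Z+V\ge0\}.
\end{gather*}
The errors are independent of $(X,Z)$ and
\[
(\xi,U,V)'\sim N\left(0,\begin{pmatrix}\sigma^2&0&\psi\sigma\\0&1&\rho\\\psi\sigma&\rho&1\end{pmatrix}\right).
\]
The parameter $\vartheta=(\gamma,\alpha,\beta,\rho,\delta,\theta,\sigma,\psi)$ lies in the open set $\mathcal P$ on which $\beta>0$, $\sigma>0$ and $\rho^2+\psi^2<1$.
\end{assumption}

\begin{assumption}[\textbf{Design}]\label{as:design}
$X$ is bounded. $Z$ takes $K$ values $z_1<\dots<z_K$, and each $\PP(Z=z_k|X)$ is bounded away from zero.
\end{assumption}

When $K=1$ we set $z_1=0$, so that $\beta$ is redundant. The zero covariance of $\xi$ and $U$ expresses parallel trends in $D^*$, while $\psi\ne0$ makes misclassification endogenous. The ATT and its minimax risk over a set $\Theta\subset\mathcal P$ are
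\[
\tau(\vartheta)=\frac{\E[\Phi(R\gamma)R\theta]}{\E[\Phi(R\gamma)]},\qquad
\mathcal R_N(\Theta)=\inf_{\hat\tau}\sup_{\vartheta\in\Theta}\E_\vartheta|\hat\tau-\tau(\vartheta)|.
\]
The law of $(X,Z)$ is fixed. The lower bounds allow it to be known, and our estimator does not use it.\footnote{Observing the baseline outcome as well does not affect the lower bounds, since the assumptions of NN allow it to be independent noise.}

\subsection{Partial Observability Probit within a Cell}

Fix a value of $X$, which we call a cell. Write $a=R\gamma$, $b=R\alpha$ and $p=\Phi(a)$. We call $\pi=(a,b,\beta,\rho)$ the \emph{first stage} of the cell. With $\Phi_2$ the bivariate normal distribution function, put
\[
F(z)=\PP(D=1|X,Z=z)=\Phi_2(a,b+\beta z;\rho),\qquad H=\log F .
\]
The other parameters of the cell are $\sigma^2$, the effect $t=R\theta$, the treated mean $\mu=R\delta+t$, and $\omega=\psi\sigma/\beta$. Tilting the normal errors gives
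\[
\E[De^{wY}|X,Z=z]=e^{\mu w+\sigma^2w^2/2}F(z+\omega w).
\]
The first three cumulants of $Y$ among units with $D=1$ and $Z=z$ are therefore
\begin{equation}\label{eq:cond}
\mu+\omega H'(z),\qquad \sigma^2+\omega^2H''(z),\qquad \omega^3H'''(z).
\end{equation}
Let $u=(1-p)t$ and $o=p/(1-p)$. In the cell as a whole, $Y$ is a normal variable plus $t$ times an independent Bernoulli variable. Its first four cumulants are
\begin{equation}\label{eq:marg}
\mu-u,\qquad \sigma^2+ou^2,\qquad o(1-o)u^3,\qquad o(1-4o+o^2)u^4 .
\end{equation}
The following property of $F$ is the reason for the threshold at four values.

\begin{proposition}[Three crossings]\label{prop:cross}
If $F$ and $\tilde F$ come from different first stages, then $F-\tilde F$ has at most three real zeros, counted with multiplicity.
\end{proposition}

Four values of $Z$ thus determine the first stage, and the means in \eqref{eq:cond} and \eqref{eq:marg} then determine $t$. With fewer values, the missing information must come from higher cumulants of $Y$. These depend only weakly on the first stage when $t$ and $\omega$ are small.

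\section{Lower Bounds under Misclassification}

Define
\[
r=\max\{5-K,\,1\}.
\]
For a first stage $\pi=(a,b,\beta,\rho)$, let $\vartheta_\pi$ be the parameter with this $\beta$ and $\rho$, with $R\gamma\equiv a$ and $R\alpha\equiv b$, and with $\delta=\theta=0$, $\sigma=1$ and $\psi=0$. All slopes on $X$ are zero at $\vartheta_\pi$.

\begin{theorem}[Lower bounds for the ATT]\label{thm:lower}
Under Assumptions \ref{as:model} and \ref{as:design}, there is a nonempty open set $\Pi_K$ of first stages with the following property. If $\pi\in\Pi_K$ and $\Theta$ contains a dense subset of a neighborhood of $\vartheta_\pi$, then for some $c>0$ and all large $N$,
\[
\mathcal R_N(\Theta)\ge cN^{-1/(2r)} .
\]
The same bound holds for the largest expected length of any interval with 95\% coverage throughout $\Theta$. Moreover:
\begin{itemize}
\item[a.] for $K\ge3$, $\Pi_K$ contains every first stage;
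\item[b.] $\Pi_2$ contains the first stage with $\rho=0$, $p=3/4$, $b+\beta z_1=-1$ and $b+\beta z_2=1$;
\item[c.] $\Pi_1$ contains the first stage with $\rho=0$, $p=1/3$, $b=0$ and $\beta=1$.
\end{itemize}
\end{theorem}

For $K\le3$, the proof constructs two cells with different effects whose joint moments of $(Y,D)$ agree up to order $r-1$ in $Y$, at every value of $Z$. It then scales the outcome by $\varepsilon$ and adds normal noise. The two effects differ by order $\varepsilon$, while the two distributions differ by order $\varepsilon^r$.

Theorem \ref{thm:lower} does not contradict pointwise root-$N$ asymptotics at parameters that satisfy suitable rank conditions. It shows that such results cannot be made uniform when $K\le3$. Since a dense subset suffices, removing a null set of singular parameters does not help.

Two binary excluded variables do not restore the parametric rate either. When their coefficients are equal, the model depends on them only through their sum, which takes three values. Part (a) then gives the bound $N^{-1/4}$.

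\subsection{Would a Dummy Covariate Help?}

In the examples behind Theorem \ref{thm:lower}, the covariates do not predict treatment. A dummy covariate that does predict it need not solve the problem.

\begin{proposition}[Failure of identification]\label{prop:dummy}
Let Assumptions \ref{as:model} and \ref{as:design} hold with $K\le2$, and let one covariate $X_1$ be a nondegenerate dummy. Then there are two parameters in $\mathcal P$ with the same distribution of $(Y,D,X,Z)$ and different ATTs. At both, $X_1$ has a nonzero coefficient in the treatment equation.
\end{proposition}

In the example, the treatment has no effect when $X_1=0$. The outcome then says nothing about how many units of that group are treated, yet this number enters the denominator of the ATT.

\section{Minimum Distance Solution}

Let $\Theta\subset\mathcal P$ be compact. Let $g_1,\dots,g_8$ be the variables $Y,Y^2,Y^3,Y^4$ and $D,DY,DY^2,DY^3$, and let $M_j(x,z;\vartheta)=\E_\vartheta[g_j|X=x,Z=z]$. Take a finite $1/N$-net $\Theta_N\subset\Theta$. Let $\mathcal S_N$ be the set of functions $\mathrm{sign}\{M_j(\cdot\,;\vartheta)-M_j(\cdot\,;\vartheta')\}$ with $j\le8$ and $\vartheta,\vartheta'\in\Theta_N$. Choose $\hat\vartheta\in\Theta_N$ to minimize
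\[
Q_N(\vartheta)=\max_{j\le8}\ \max_{f\in\mathcal S_N}\left|\frac1N\sum_{i=1}^Nf(X_i,Z_i)\{g_{ji}-M_j(X_i,Z_i;\vartheta)\}\right|,
\]
and set
\[
\hat\tau=\frac{\sum_i\Phi(R_i\hat\gamma)R_i\hat\theta}{\sum_i\Phi(R_i\hat\gamma)} .
\]
The estimator serves to show that the rates are attainable, and we make no claim about its computational cost. For $K\le3$ we use one more assumption, which excludes the design of Proposition \ref{prop:dummy}.

\begin{assumption}[\textbf{Covariate support}]\label{as:support}
$\PP(Rc_1\ne0,\ Rc_2\ne0)>0$ for all nonzero vectors $c_1$ and $c_2$.
\end{assumption}

This holds when $X$ has a density and when there are no covariates.

\begin{theorem}[Uniform rates for the minimum distance estimator]\label{thm:upper}
Let Assumptions \ref{as:model} and \ref{as:design} hold, and let $\Theta\subset\mathcal P$ be compact. Then
\[
\sup_{\vartheta\in\Theta}\E_\vartheta|\hat\tau-\tau(\vartheta)|\le CN^{-1/(2r)}
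\]
for some constant $C$ in each of the following cases.
\begin{itemize}
\item[a.] $K\ge4$.
\item[b.] $K=3$ and Assumption \ref{as:support} holds.
\item[c.] $K=2$, Assumption \ref{as:support} holds, and on $\Theta$ the vector $(\gamma,\alpha,\beta,\rho)$ stays in a sufficiently small fixed neighborhood of its value at $\vartheta_\pi$, where $\pi$ is regular. The regular first stages, defined at \eqref{eq:J} below, form an open set of full Lebesgue measure that contains the example in Theorem \ref{thm:lower}(b).
\item[d.] $K=1$, Assumption \ref{as:support} holds, and either $\Phi(R\gamma)<1/2$ for all $\vartheta\in\Theta$ on the whole support of $X$, or $\Phi(R\gamma)>1/2$ throughout.
\end{itemize}
\end{theorem}

\begin{corollary}[Exact rates]
If $\Theta$ satisfies the conditions of both theorems, then $\mathcal R_N(\Theta)$ is of exact order $N^{-1/8}$, $N^{-1/6}$, $N^{-1/4}$ and $N^{-1/2}$ for $K=1$, $2$, $3$ and $K\ge4$. Under Assumption \ref{as:support}, such sets $\Theta$ exist for every $K$.
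\end{corollary}

In all four cases, the outcome parameters $(\delta,\theta,\sigma,\psi)$ are restricted only by compactness. The proof of part (d) uses only the moments in \eqref{eq:marg}. In that case, the optimal rate is the one obtained by discarding the recorded treatment.

\section{Conclusion}

In the panel model of NN, one exclusion restriction supports uniform root-$N$ estimation of the ATT on every compact parameter set exactly when the excluded variable takes at least four values. Below that threshold, and under the conditions of the two theorems, each lost value multiplies the sample size needed for accuracy $\varepsilon$ by a factor of order $\varepsilon^{-2}$.

Some cases remain open. For $K=2$ our upper bound is local in the probit parameters, and for $K=1$ it needs the restriction on the propensity. The lower bounds remain valid on larger parameter sets, but we have not shown that they are attained there. We have also not treated repeated cross sections.

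\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Aigner, D. J. (1973): ``Regression with a binary independent variable subject to errors of observation,'' \emph{Journal of Econometrics}, 1, 49--59.
\item Azzalini, A. (1985): ``A class of distributions which includes the normal ones,'' \emph{Scandinavian Journal of Statistics}, 12, 171--178.
\item Chen, J. (1995): ``Optimal rate of convergence for finite mixture models,'' \emph{Annals of Statistics}, 23, 221--233.
\item Denteh, A. and D. K\'edagni (2022): ``Misclassification in difference-in-differences models,'' arXiv:2207.11890, revised 2026.
\item Feller, A., E. Greif, L. Miratrix and N. Pillai (2016): ``Principal stratification in the Twilight Zone: Weakly separated components in finite mixture models,'' arXiv:1602.06595.
\item Heinrich, P. and J. Kahn (2018): ``Strong identifiability and optimal minimax rates for finite mixture estimation,'' \emph{Annals of Statistics}, 46, 2844--2870.
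\item Karlin, S. (1968): \emph{Total Positivity}, Stanford University Press.
\item Laskowski, M. C. (1992): ``Vapnik--Chervonenkis classes of definable sets,'' \emph{Journal of the London Mathematical Society}, 45, 377--384.
\item Lee, L.-F. and A. Chesher (1986): ``Specification testing when score test statistics are identically zero,'' \emph{Journal of Econometrics}, 31, 121--149.
\item Lewbel, A. (2007): ``Estimation of average treatment effects with misclassification,'' \emph{Econometrica}, 75, 537--551.
\item Mahajan, A. (2006): ``Identification and estimation of regression models with misclassification,'' \emph{Econometrica}, 74, 631--665.
\item Meng, C.-L. and P. Schmidt (1985): ``On the cost of partial observability in the bivariate probit model,'' \emph{International Economic Review}, 26, 71--85.
\item Negi, A. and D. S. Negi (2022): ``Difference-in-differences with a misclassified treatment,'' arXiv:2208.02412. A later version appeared in the \emph{Journal of Applied Econometrics} in 2025.
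\item Nguimkeu, P., A. Denteh and R. Tchernis (2019): ``On the estimation of treatment effects with endogenous misreporting,'' \emph{Journal of Econometrics}, 208, 487--506.
\item Poirier, D. J. (1980): ``Partial observability in bivariate probit models,'' \emph{Journal of Econometrics}, 12, 209--217.
\item Rotnitzky, A., D. R. Cox, M. Bottai and J. Robins (2000): ``Likelihood-based inference with singular information matrix,'' \emph{Bernoulli}, 6, 243--284.
\item Sampford, M. R. (1953): ``Some inequalities on Mill's ratio and related functions,'' \emph{Annals of Mathematical Statistics}, 24, 130--132.
\item Song, Z. (2026): ``Minimax slope estimation and support recovery under weak Gaussian selection,'' arXiv:2610.24749.
\item van den Dries, L. (1986): ``A generalization of the Tarski--Seidenberg theorem, and some nondefinability results,'' \emph{Bulletin of the American Mathematical Society}, 15, 189--193.
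\item van der Vaart, A. W. and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}, Springer.
\item Wu, Y. and P. Yang (2020): ``Optimal estimation of Gaussian mixtures via denoised method of moments,'' \emph{Annals of Statistics}, 48, 1981--2007.
\item Yatracos, Y. G. (1985): ``Rates of convergence of minimum distance estimators and Kolmogorov's entropy,'' \emph{Annals of Statistics}, 13, 768--774.
\end{list}}

\appendix
\numberwithin{equation}{section}
\section{Proofs}

Let $\lambda=\phi/\Phi$. A function has $k$ sign changes if $k+1$ is the largest number of increasing points at which it takes nonzero values of alternating sign. An upper bound on sign changes is preserved under pointwise limits. We use three standard facts.

\begin{itemize}
\item[(F1)] $-1<\lambda'<0$ and $\lambda''>0$ (Sampford, 1953).
\item[(F2)] If a bounded continuous function is not identically zero and has at most $k$ sign changes, its convolution with a normal density has at most $k$ real zeros, counted with multiplicity (Karlin, 1968, Chapter 5).
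\item[(F3)] If a $C^1$ map $J$ on an open set is injective and has an injective differential, then $|J(\eta)-J(\tilde\eta)|\ge c|\eta-\tilde\eta|$ on each compact subset, for some $c>0$.
\end{itemize}

\subsection{The first stage}

After reversing the signs of $U$ and $V$, we can write $F(z)=\PP(U\le a,\,W\le z)$, where
\begin{equation}\label{eq:W}
W=nU-b/\beta+\varsigma E,\qquad n=\rho/\beta,\qquad \varsigma=\sqrt{1-\rho^2}/\beta,
\end{equation}
and $E$ is an independent standard normal. The derivative of $F$ is
\[
f(z)=\beta\phi(b+\beta z)\,\Phi\!\left(\frac{a-\rho(b+\beta z)}{\sqrt{1-\rho^2}}\right).
\]
It is strictly log-concave, so $f(z)=\int_{-\infty}^z(f'/f)f>(f'/f)(z)F(z)$. Hence $H''<0$.

The parameters $\pi$ are singular at $\rho=0$, so we use the coordinates
\[
\eta=(a,m,v,s),\qquad m=-b/\beta-n\lambda(a),\quad v=\beta^{-2}+n^2\lambda'(a),\quad s=n^3 .
\]
The map $\pi\mapsto\eta$ is a homeomorphism onto the open set $\mathcal E=\{v>|s|^{2/3}(1+\lambda'(a))\}$, and a local diffeomorphism where $\rho\ne0$. A dot denotes the derivative in a direction $\dot\eta$.

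\begin{lemma}\label{lem:coord}
$F$ and all its derivatives in $z$ are $C^1$ in $\eta\in\mathcal E$. The function $F$ determines $\eta$. If $\dot\eta\ne0$, then $\dot F$ is bounded and not identically zero. At $s=0$ we have $F(z)=p\,\Phi((z-m)/\sqrt v)$. At $\eta=(a,0,1,0)$, the functions $\dot H$ are exactly the functions $\dot p/p+\lambda P$, where $\dot p$ is any number and $P$ is any polynomial of degree at most two.
\end{lemma}

\begin{proof}
The function $f$ is smooth in $(z,a,m,v,n)$. Each partial derivative is $O(e^{-cz^2})$, locally uniformly in the parameters, so we may differentiate under integrals. We have
\begin{equation}\label{eq:mgf}
\int e^{wz}f(z)\,dz=e^{-bw/\beta+w^2/(2\beta^2)}\Phi(a-nw)=p\exp\{mw+vw^2/2+\Lambda_a(nw)\},
\end{equation}
where $\Lambda_a(y)=-\lambda''(a)y^3/6+O(y^4)$. Thus at $n=0$, $f/p$ is the $N(m,v)$ density, $\partial_nf=\partial_n^2f=0$, and $\partial_n^3f=\lambda''(a)f'''$.

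By Taylor's formula, $f=f|_{n=0}+n^3k$, where $k$ is smooth and satisfies the same bounds as $f$. So $\partial_sf=k+n\,\partial_nk/3$ exists and is continuous, including at $s=0$. The same argument applies to the integral and the derivatives of $f$ in $z$.

By \eqref{eq:mgf}, $f$ has mass $\Phi(a)$, and $f/p$ has cumulants $m$, $v$ and $-s\lambda''(a)$. By (F1) these four numbers determine $\eta$, and their derivatives all vanish only if $\dot\eta=0$. Finally, at $(a,0,1,0)$ the four partial derivatives of $F$ are nonzero multiples of $\Phi$, $\phi$, $z\phi$ and $(z^2-1)\phi$.
\end{proof}

The next lemma contains Proposition \ref{prop:cross}.

\begin{lemma}\label{lem:cross}
If $\eta\ne\tilde\eta$, then $F-\tilde F$ has at most three real zeros, counted with multiplicity. The same holds for $\dot F$ if $\dot\eta\ne0$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Consider two first stages with $n_1n_2\ne0$ and $\varsigma_1<\varsigma_2$ in \eqref{eq:W}. Remove normal noise of variance $\varsigma_1^2$ from both. Then $F_1-F_2$ is the convolution of $N(0,\varsigma_1^2)$ with
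\[
G(z)=\int_{-\infty}^z\{\varphi_1\one_I-\varphi_2\Phi(l)\}.
\]
Here $\varphi_1$ and $\varphi_2$ are normal probability densities, $I$ is a half-line, and $l$ is a nonconstant affine function. Also $\int_I\varphi_1=p_1$ and $\int\varphi_2\Phi(l)=p_2$. We claim that $G$ has at most three sign changes.

Suppose it has at least four. Since $G(-\infty)=0$, so does $G'$. Outside $I$, $G'$ is negative. On $I$ it has the sign of $L=Q-\log\Phi(l)$, where $Q=\log(\varphi_1/\varphi_2)$ has degree at most two. By (F1), $L'''=-(l')^3\lambda''(l)$ never vanishes, so $L$ has at most three zeros with multiplicity.

It follows that $L$ has three simple zeros $y_1<y_2<y_3$ inside $I$, and that $G'$ also changes sign at the endpoint of $I$. The signs of $G'$ are then $-,+,-,+,-$. For $G$ to have four sign changes, its values at the four turning points must have signs $-,+,-,+$, and $G(\infty)=p_1-p_2$ must be negative. At each $y_j$ we have $Q=\log\Phi(l)<0$. Since $\log\Phi$ is strictly concave, $Q$ is concave. There are two cases.

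If $I$ is unbounded above, $L$ has signs $+,-,+,-$. Thus $L'''<0$ and $l'>0$, and $y_1$ is the second turning point, so $G(y_1)>0$. Now $Q(y_1)<Q(y_2)$, and concavity gives $Q<0$ on $(-\infty,y_1]$. Hence
\[
G(y_1)=\int_{-\infty}^{y_1}(\varphi_1-\varphi_2)-(1-p_1)+\int_{-\infty}^{y_1}\varphi_2\{1-\Phi(l)\}<p_1-p_2<0,
\]
which is a contradiction.

If $I$ is unbounded below, $L$ has signs $-,+,-,+$. Thus $l'<0$, and $y_3$ is the third turning point, so $G(y_3)<0$. Now $Q(y_3)<Q(y_2)$, and concavity gives $Q<0$ on $[y_3,\infty)$. Hence
\[
G(y_3)>\int_{-\infty}^{y_3}(\varphi_1-\varphi_2)=\int_{y_3}^\infty(\varphi_2-\varphi_1)>0,
\]
again a contradiction. This proves the claim. By (F2), $F_1-F_2$ has at most three sign changes.

\emph{Step 2.} Up to order, the pairs in Step 1 are dense among all pairs. So every difference $F-\tilde F$ has at most three sign changes. The same is true of every $\dot F$, as a limit of difference quotients.

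\emph{Step 3.} By \eqref{eq:mgf}, convolution with $N(0,\varepsilon)$ raises $v$ by $\varepsilon$ and leaves $(a,m,s)$ unchanged. Since $\mathcal E$ is open, $F-\tilde F$ and $\dot F$ are normal convolutions of functions of the same kind, with $v$ slightly lowered. Those functions are not identically zero, by Lemma \ref{lem:coord}. Now apply Step 2 and (F2).
\end{proof}

\subsection{Lower bounds}

For two cells, the first with $\omega=1$, define
\[
c_j(z)=\tilde\omega^j\tilde H^{(j)}(z)-H^{(j)}(z)\quad(0\le j\le3),\qquad \nu=\log(\tilde p/p).
\]
These are $C^1$ functions of $(\tilde\eta,\tilde\omega)$ that vanish at $(\eta,1)$. Their differentials there are continuous in $\eta$.

At $\eta=(a,0,1,0)$, Lemma \ref{lem:coord} gives $\dot H=\dot\nu+\lambda P$. At a point $z$ where $\dot c_0(z)=0$, we have $P(z)=-\dot\nu/\lambda(z)$. Write $P'(z)+\dot\omega=A+Bz$. At such a point, Leibniz's rule gives
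\begin{equation}\label{eq:lin}
\dot c_j=-\dot\nu\,\frac{\lambda^{(j)}}{\lambda}+j(A+Bz)\lambda^{(j-1)}+\binom j2B\lambda^{(j-2)},\qquad j=1,2,3,
\end{equation}
where the last term is absent for $j=1$.

\begin{lemma}\label{lem:pair}
Let $K\le3$. There is an open set $\Pi_K$, containing the first stages listed in Theorem \ref{thm:lower}, with the following property. For each $\pi\in\Pi_K$ there are two cells, with first stages arbitrarily close to $\pi$ and with $t\ne\tilde t$, that have the same values of $\E[Y^j|Z=z_k]$ and $\E[DY^j|Z=z_k]$ for all $0\le j\le r-1$ and all $k$.
\end{lemma}

\begin{proof}
It suffices to match $F(z_k)$ and the cumulants in \eqref{eq:cond} and \eqref{eq:marg} up to order $r-1$. Only the difference $\sigma^2-\tilde\sigma^2$ will matter. We take both variances large enough for the covariance matrices to be positive definite. Note that $t=(1+o)u$, and that $d\tilde o/d\nu=o(1+o)$ at $\nu=0$.

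\paragraph{Three values.} Add an auxiliary point $z_4$. By Lemma \ref{lem:cross}, the map $\eta\mapsto(F(z_k))_{k\le4}$ is a local diffeomorphism. So there are points $\tilde\eta\ne\eta$, arbitrarily close to $\eta$, with $\tilde F(z_k)=F(z_k)$ for $k\le3$. These three zeros are simple, so $F-\tilde F$ alternates in sign at four points.

Suppose $\tilde p=p$. A small change in $\tilde a$ would preserve these four signs and give $(F-\tilde F)(\infty)$ either sign we choose. This would create a fourth sign change, contrary to Lemma \ref{lem:cross}. So $\tilde p\ne p$. Take $\omega=\tilde\omega=\mu=\tilde\mu=0$ and $u=\tilde u=1$. Then the means agree and $t\ne\tilde t$.

\paragraph{Two values.} Recode $Z$ so that $z_1=-1$ and $z_2=1$. The stated first stage is then $\eta_0=(a,0,1,0)$ with $p=3/4$. At $\eta_0$, the directions $(\dot\eta,\dot\omega)$ with $\dot c_0(\pm1)=0$ correspond one-to-one to triples $(\dot\nu,A,B)$, since $P''=B$ and the values $P(\pm1)$ determine $P$. From \eqref{eq:lin} and the table in Appendix B, to four decimals,
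\begin{align*}
\dot c_1(-1)&=\phantom{-}0.5251\,\dot\nu+1.5251A-1.5251B,\\
\dot c_1(1)&=\phantom{-}1.2876\,\dot\nu+0.2876A+0.2876B,\\
\dot c_2(-1)&=-0.0767\,\dot\nu-1.6018A+3.1269B,\\
\dot c_2(1)&=-1.0282\,\dot\nu-0.7406A-0.4530B,\\
\dot c_3(1)&=-0.0019\,\dot\nu+0.8872A-0.2238B.
\end{align*}
The equations $\dot c_1(1)=\dot c_1(-1)$ and $\dot c_2(1)=\dot c_2(-1)$ have determinant $2.869$ in $(A,B)$. With each coefficient accurate to $0.001$, their solution is
\begin{equation}\label{eq:num}
A=0.350\,\dot\nu,\quad B=-0.182\,\dot\nu,\quad \dot c_1=1.336\,\dot\nu,\quad \dot c_2=-1.205\,\dot\nu,\quad \dot c_3(1)=0.349\,\dot\nu .
\end{equation}

Now fix any $\eta$ near $\eta_0$. By the implicit function theorem, the four equations
\[
c_0(1)=c_0(-1)=0,\qquad c_1(1)=c_1(-1),\qquad c_2(1)=c_2(-1)
\]
define a $C^1$ curve $(\tilde\eta,\tilde\omega)$ parametrized by $\nu$. Write $c_1,c_2$ for the common values on this curve, and $c_1',c_2'$ for their derivatives at $\nu=0$. Set
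\begin{equation}\label{eq:shift}
\tilde\mu=\mu-c_1,\qquad \tilde\sigma^2=\sigma^2-c_2,\qquad \tilde u=u-c_1 .
\end{equation}
This matches the first two cumulants in \eqref{eq:cond} and the mean in \eqref{eq:marg}. The variances in \eqref{eq:marg} agree if
\begin{equation}\label{eq:var}
\tilde o\,\tilde u^2-ou^2-c_2=0 .
\end{equation}
Divide the left side by $\nu$ and let $\nu\to0$. It converges, locally uniformly in $u$, to
\[
o(1+o)u^2-2oc_1'u-c_2' .
\]
This quadratic has discriminant $4o(1+o)\{p(c_1')^2+c_2'\}$. By \eqref{eq:num}, the term in braces exceeds $0.12$ at $\eta_0$, so it is positive nearby. There are then two simple roots, and at least one of them, $u_0$, satisfies $ou_0\ne c_1'$. By the intermediate value theorem, \eqref{eq:var} has solutions $u\to u_0$ as $\nu\to0$. Along them,
\[
(\tilde t-t)/\nu\to(1+o)(ou_0-c_1')\ne0 .
\]
Any sufficiently small $\nu\ne0$ gives the required pair.

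\paragraph{One value.} Here $z_1=0$ and $\eta_0=(a,0,1,0)$ with $p=1/3$. Keep $\tilde\omega=1$, and let $\lambda_0=\sqrt{2/\pi}$. At $\eta_0$, the directions with $\dot c_0=0$ again correspond one-to-one to triples $(\dot\nu,A,B)$. Equation \eqref{eq:lin} and Appendix B give
\begin{align*}
\dot c_1&=\lambda_0(\dot\nu+A),\\
\dot c_2&=(1-2\lambda_0^2)\dot\nu-2\lambda_0^2A+\lambda_0B,\\
\dot c_3&=\lambda_0\{(6\lambda_0^2-4)\dot\nu+3(2\lambda_0^2-1)A-3\lambda_0B\}.
\end{align*}
So for $\eta$ near $\eta_0$, the functions $(c_0,\nu,c_1,c_3)$ are local coordinates for $\tilde\eta$. On the surface $c_0=c_3=0$ we can write $c_2=\Psi(\nu,c_1)$ with $\Psi$ of class $C^1$. At $\eta_0$, setting $\dot c_3=0$ gives
\[
\dot c_2=-\tfrac13\dot\nu-A=\tfrac23\dot\nu-\dot c_1/\lambda_0 .
\]

Let $\ell(\nu)=\{o(1-o)/(\tilde o(1-\tilde o))\}^{1/3}$. Choose the point of the surface with $c_1=(1-\ell)u$ and impose \eqref{eq:shift}, so that $\tilde u=\ell u$. All three cumulants in \eqref{eq:cond} now agree, and so do the first and third in \eqref{eq:marg}. Only \eqref{eq:var} remains. Its left side, divided by $\nu$, converges locally uniformly to
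\[
\{o(1+o)+2o\ell'\}u^2+\Psi_{c_1}\ell'u-\Psi_\nu ,
\]
where derivatives are evaluated at zero. Also $(\tilde t-t)/\nu\to(1+o)(o+\ell')u$.

At $\eta_0$ we have $o=1/2$, $\ell'=0$ and $\Psi_\nu=2/3$. The quadratic is then $\frac34u^2-\frac23$. It has a simple root, at which the limit of $(\tilde t-t)/\nu$ is nonzero. Both properties persist for $\eta$ near $\eta_0$, and we conclude as in the previous case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $K\le3$. Fix two cells from Lemma \ref{lem:pair}, with first stages close enough to $\pi$, and call their outcomes $T$ and $\tilde T$. Define new outcomes $\varepsilon T+E$ and $\varepsilon\tilde T+E$, where $E$ is an independent standard normal. With all slopes on $X$ set to zero, these satisfy Assumption \ref{as:model}, with ATTs $\varepsilon t$ and $\varepsilon\tilde t$. For small $\varepsilon$, both parameters lie in the interior of the given neighborhood of $\vartheta_\pi$.

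The law of $(D,X,Z)$ is the same under both. Condition on these variables. Then $T$ and $\tilde T$ have the same moments up to order $r-1\ge1$, and we may subtract their common mean. Both have normal tails, so their $j$th moments are at most $C^j\sqrt{j!}$ in absolute value. In terms of the Hermite polynomials $He_j$, the density of $\varepsilon T+E$ is
\[
\phi(y)\,\E e^{\varepsilon Ty-\varepsilon^2T^2/2}=\phi(y)\sum_{j\ge0}\frac{\varepsilon^j\,\E T^j}{j!}He_j(y).
\]
By Jensen's inequality it is at least $\phi(y)e^{-C\varepsilon^2}$. As in Wu and Yang (2020), orthogonality then bounds the $\chi^2$ divergence between the two laws by
\[
e^{C\varepsilon^2}\sum_{j\ge r}\frac{\varepsilon^{2j}(\E T^j-\E\tilde T^j)^2}{j!}=O(\varepsilon^{2r}).
\]
Take $\varepsilon=cN^{-1/(2r)}$ with $c$ small. The laws of the two samples are then at total variation distance less than $1/4$, and the ATTs differ by $\Delta=\varepsilon|t-\tilde t|$.

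For $K\ge4$, compare $\vartheta_\pi$ with the parameter that differs only in having a constant effect $\Delta=cN^{-1/2}$. Even if $D^*$ is observed, the Kullback--Leibler divergence between the samples is at most $N\Delta^2/2$. The same total variation bound follows for small $c$.

The ATT is continuous in $\vartheta$, and so is the law of the data in total variation, by Scheff\'e's lemma. For each $N$ we may therefore move both parameters into $\Theta$, keeping the distance below $1/4$ and the gap above $\Delta/2$. The two risks of any estimator then sum to at least $\frac34\cdot\frac\Delta2$. An interval with 95\% coverage contains both ATTs with probability at least $0.9-0.25$ under either law. This proves both claims.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dummy}]
It suffices to treat $K=2$, since for $K=1$ we can add an auxiliary value of $Z$. Choose $a_0\ne a_1$, and take
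\[
R\gamma=a_{X_1},\quad R\theta=X_1,\quad \alpha=\delta=0,\quad \beta=\sigma=1,\quad \rho=\psi=0 .
\]
For $j=0,1$ and $(a,\rho)$ near $(a_j,0)$, let $y_{jk}(a,\rho)$ solve $\Phi_2(a,y;\rho)=\Phi(a_j)\Phi(z_k)$. Put $\Delta_j=y_{j2}-y_{j1}$. By Lemma \ref{lem:coord},
\[
\Phi_2(a,y;\rho)=\Phi(a)\,\Phi\!\left(\frac{y+\rho\lambda(a)}{\sqrt{1+\rho^2\lambda'(a)}}\right)+O(|\rho|^3),
\]
so $\Delta_j(a_j,\rho)=(z_2-z_1)\{1+\rho^2\lambda'(a_j)/2\}+O(|\rho|^3)$. By (F1), the values for $j=0$ and $j=1$ differ when $\rho$ is small and nonzero. Also
\[
\partial_a\Delta_0(a_0,0)=-\lambda(a_0)\{1/\lambda(z_2)-1/\lambda(z_1)\}\ne0 .
\]
For small $\tilde\rho\ne0$ there is therefore $\tilde a_0\ne a_0$, close to $a_0$, with $\Delta_0(\tilde a_0,\tilde\rho)=\Delta_1(a_1,\tilde\rho)$.

The second parameter has correlation $\tilde\rho$, treatment indices $\tilde a_0$ and $a_1$, and the corresponding misclassification indices $y_{jk}$. Because the two gaps are equal, these indices have the form $R\tilde\alpha+\tilde\beta Z$ with $\tilde\beta>0$. Leave $(\delta,\theta,\sigma,\psi)$ unchanged.

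Given $(X,Z)$, the law of $(D^*X_1,D)$ is the same under both parameters, and $\xi$ is independent of this pair. So the data have the same law. The ATT equals $\PP(X_1=1)\Phi(a_1)/\E\Phi(a_{X_1})$, which changes when $a_0$ is replaced by $\tilde a_0$.
\end{proof}

\subsection{Upper bounds}

Write $h_k=H'(z_k)$. Since $H''<0$, we have $h_1>h_2>\cdots$. For $K=2$, call a first stage \emph{regular} if the map
\begin{equation}\label{eq:J}
J(\eta)=\left(F(z_1),\ F(z_2),\ \frac{H''(z_1)-H''(z_2)}{(h_1-h_2)^2},\ \frac{H'''(z_2)}{(h_1-h_2)^3}\right)
\end{equation}
has a nonsingular differential there. The regular set is open.

It contains the example in Theorem \ref{thm:lower}(b). To see this, let $\dot\eta$ be in the kernel of the differential, and choose $\dot\omega$ so that $\omega(h_1-h_2)$ is stationary. Then \eqref{eq:num} holds and $\dot c_3(1)=0$. Hence $\dot\nu=A=B=0$, and so $\dot\eta=0$.

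In particular, some first stage with $\rho\ne0$ is regular. As a function of $\pi$, $J$ is real analytic on a connected open set, and its Jacobian determinant is not identically zero. The regular set therefore has full measure.

\begin{lemma}\label{lem:mod}
Consider cells whose parameters lie in a compact set. If $K=2$, suppose that their first stages lie in a sufficiently small neighborhood of a regular one. If $K=1$, suppose that $p<1/2$ throughout or $p>1/2$ throughout. For two such cells, let $d$ be the largest difference between their moments $M_j$ at $z_1,\dots,z_K$. Then
\[
|t-\tilde t|+|t|\,|p-\tilde p|\le Cd^{1/r}.
\]
If $K\ge4$, then also $|p-\tilde p|\le Cd$.
\end{lemma}

\begin{proof}
All quantities below are bounded, and $F(z_k)$ is bounded away from zero. So $F(z_k)$ and the cumulants in \eqref{eq:cond} and \eqref{eq:marg} differ between the cells by at most $Cd$. Since $(1-\tilde p)(t-\tilde t)=u-\tilde u+(p-\tilde p)t$, it suffices to bound $|u-\tilde u|+|u||o-\tilde o|$.

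\paragraph{One value.} Let $G(o)=\{o(1-o)\}^{1/3}$ and $y=G(o)u$. The third cumulant in \eqref{eq:marg} is $y^3$. Hence $|y-\tilde y|\le Cd^{1/3}$. Since $y^4=|y^3|^{4/3}$, also $|y^4-\tilde y^4|\le Cd$. The fourth cumulant is $L(o)y^4$, where
\[
L(o)=\frac{1-4o+o^2}{o^{1/3}(1-o)^{4/3}},\qquad L'(o)=-\frac{(1+o)^3}{3\,o^{4/3}(1-o)^{7/3}} .
\]
Both $o$ and $\tilde o$ lie in a compact interval that excludes $0$ and $1$. It follows that $|o-\tilde o|u^4\le Cd$, and so $|u||o-\tilde o|\le Cd^{1/4}$. The identity $G(\tilde o)(u-\tilde u)=y-\tilde y+\{G(\tilde o)-G(o)\}u$ then gives $|u-\tilde u|\le Cd^{1/4}$.

\paragraph{Bounds common to $K\ge2$.} Let $e=|\eta-\tilde\eta|$. By Lemma \ref{lem:coord}, each $H^{(j)}(z_k)$ is Lipschitz in $\eta$. The number $x=\omega(h_1-h_2)$ is a difference of two means in \eqref{eq:cond}. So $|x-\tilde x|\le Cd$, and $|x|$ is comparable to $|\omega|$. Using in turn $x$, the mean in \eqref{eq:cond} and the mean in \eqref{eq:marg}, we get
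\begin{equation}\label{eq:b1}
|\omega-\tilde\omega|+|\mu-\tilde\mu|+|u-\tilde u|\le C(d+|\omega|e).
\end{equation}
Next, $|\omega^2-\tilde\omega^2|\le|\omega-\tilde\omega|(2|\omega|+|\omega-\tilde\omega|)\le C(d+\omega^2e)$. The variance in \eqref{eq:cond} then gives $|\sigma^2-\tilde\sigma^2|\le C(d+\omega^2e)$. The variance in \eqref{eq:marg} gives the same bound for $|ou^2-\tilde o\tilde u^2|$. Bounding $|u^2-\tilde u^2|$ with \eqref{eq:b1}, we obtain
\begin{equation}\label{eq:b2}
|o-\tilde o|\,u^2\le C(d+\omega^2e+|u||\omega|e).
\end{equation}

\paragraph{Four or more values.} By Lemma \ref{lem:cross}, the map $\eta\mapsto(F(z_k))_{k\le4}$ is injective and has an injective differential. So $e\le Cd$ by (F3). Both claims now follow from \eqref{eq:b1}.

\paragraph{Three values.} Let $\chi=(h_2-h_3)/(h_1-h_2)$, and consider the map
\[
\eta\mapsto(F(z_1),F(z_2),F(z_3),\chi).
\]
Suppose $\eta\ne\tilde\eta$ and $F=\tilde F$ at the three points. By Lemma \ref{lem:cross}, these zeros are simple and there are no others. So the numbers $h_k-\tilde h_k=(F-\tilde F)'(z_k)/F(z_k)$ strictly alternate in sign. One of the positive gaps $h_1-h_2$ and $h_2-h_3$ is then larger under $\eta$ than under $\tilde\eta$, and the other is smaller. Hence $\chi\ne\tilde\chi$, and the map is injective. The same argument with $\dot F$ shows that its differential is injective.

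By (F3), $e\le C(d+|\chi-\tilde\chi|)$. Since $\chi x$ is also a difference of two means, $|x||\chi-\tilde\chi|\le Cd$. Thus $|\omega|e\le Cd$. Now \eqref{eq:b1} and \eqref{eq:b2} give $|u-\tilde u|\le Cd$ and $|u||o-\tilde o|\le Cd^{1/2}$.

\paragraph{Two values.} Near a regular first stage, $e\le C|J(\eta)-J(\tilde\eta)|$. Let $J_3,J_4$ be the last two entries of $J$. Then $J_3x^2$ is a difference of two variances in \eqref{eq:cond}, and $J_4x^3$ is a third cumulant. Therefore
\[
|J_3-\tilde J_3|x^2+|J_4-\tilde J_4||x|^3\le Cd .
\]
This gives $|\omega|^3e\le Cd$, and hence $|\omega|e\le Cd^{1/3}$. By \eqref{eq:b1}, $|u-\tilde u|\le Cd^{1/3}$.

If $|u|\le\max\{|\omega|,d^{1/3}\}$, then $|u||o-\tilde o|\le C|u|e\le Cd^{1/3}$. Otherwise, dividing \eqref{eq:b2} by $|u|$ gives $|u||o-\tilde o|\le C(d^{2/3}+|\omega|e)\le Cd^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
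Let $\vartheta\in\Theta$ be the true parameter. Write $P_N$ and $P$ for sample and population averages. All constants are uniform over $\Theta$.

\emph{Step 1: the moments.} The functions $M_j$ are real analytic in $(x,\vartheta)$. The support of $X$ lies in a closed box, and $\Theta$ lies in a finite union of closed boxes inside $\mathcal P$. On these boxes, the sets $\{M_j(\cdot\,;\vartheta')>M_j(\cdot\,;\vartheta'')\}$ form a family definable from restricted analytic functions. That structure is o-minimal (van den Dries, 1986), and every definable family in an o-minimal structure has finite VC dimension (Laskowski, 1992). So $\mathcal S_N$ lies in a VC class that does not depend on $N$.

For a class with a finite uniform entropy integral, $\E\sup|P_N-P|$ is at most $CN^{-1/2}$ times the $L^2$ norm of its envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). Applied to the mean-zero functions $f\cdot\{g_j-M_j(\vartheta)\}$, $f\in\mathcal S_N$, this gives $\E Q_N(\vartheta)\le CN^{-1/2}$.

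Let $\vartheta_*\in\Theta_N$ be within $1/N$ of $\vartheta$. Taking $f=\mathrm{sign}\{M_j(\hat\vartheta)-M_j(\vartheta_*)\}$ shows that
\[
P_N|M_j(\hat\vartheta)-M_j(\vartheta_*)|\le Q_N(\hat\vartheta)+Q_N(\vartheta_*)\le2Q_N(\vartheta_*)\le2Q_N(\vartheta)+C/N .
\]
The functions $|M_j(\vartheta')-M_j(\vartheta)|$, $\Phi(R\gamma')$ and $\Phi(R\gamma')R\theta'$ are bounded and uniformly Lipschitz in $\vartheta'\in\Theta$. The maximal inequality therefore applies to them as well. Let $d(x)$ be the distance of Lemma \ref{lem:mod} between the cells of $\hat\vartheta$ and $\vartheta$ at $X=x$. Using Assumption \ref{as:design}, we conclude that
\begin{equation}\label{eq:d}
\E[Pd]\le CN^{-1/2},\qquad \E|\hat\tau-\tau(\hat\vartheta)|\le CN^{-1/2}.
\end{equation}

\emph{Step 2: the ATT.} Let $(p,t)$ and $(\hat p,\hat t)$ be the true and estimated propensity and effect, as functions of $x$, and let $\tau=\tau(\vartheta)$. Since $P[p(t-\tau)]=0$,
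\[
\tau(\hat\vartheta)-\tau=\frac{P[\hat p(\hat t-t)]+P[(\hat p-p)t]-\tau P[\hat p-p]}{P\hat p}.
\]
The denominator is bounded away from zero. In each of the four cases, the cells satisfy the conditions of Lemma \ref{lem:mod}. The first two terms of the numerator are therefore at most $CP[d^{1/r}]$ in absolute value. So is the third when $K\ge4$.

When $K\le3$, Assumption \ref{as:support} and compactness of the unit sphere give $P|Rc_1\cdot Rc_2|\ge c|c_1||c_2|$ for all vectors $c_1,c_2$. Since $\Phi'$ is bounded below on bounded sets,
\[
|\tau|\,P|\hat p-p|\le C|\theta||\hat\gamma-\gamma|\le CP|R\theta\cdot R(\hat\gamma-\gamma)|\le CP|t(\hat p-p)|\le CP[d^{1/r}].
\]
In every case, Jensen's inequality gives $\E|\tau(\hat\vartheta)-\tau|\le C(\E[Pd])^{1/r}$. Together with \eqref{eq:d}, this proves the theorem.
\end{proof}

The corollary follows by combining the two theorems. For its last statement, take $\Theta$ to be a small closed ball around $\vartheta_\pi$, with $\pi$ as in Theorem \ref{thm:lower}(a), (b) or (c).

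\section{Tables}

The entries below follow from $\phi(1)=0.24197072$, $\Phi(1)=0.84134475$ and repeated differentiation of $\lambda'=-\lambda(z+\lambda)$. As before, $\lambda_0=\sqrt{2/\pi}$.

\begin{center}
\begin{tabular}{rcccc}
\toprule
$z$ & $\lambda$ & $\lambda'$ & $\lambda''$ & $\lambda'''$\\
\midrule
$-1$ & $1.525135$ & $-0.800902$ & $0.116931$ & $0.079175$\\
$0$ & $\lambda_0$ & $-\lambda_0^2$ & $2\lambda_0^3-\lambda_0$ & $4\lambda_0^2-6\lambda_0^4$\\
$1$ & $0.287600$ & $-0.370314$ & $0.295718$ & $0.000548$\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
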